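# Optimal Coresets for Multiple $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong coreset for $\ell_p$ regression with $d$ features and $m$ responses is a weighted subset of the examples that preserves the loss of every model up to a factor $1\pm\varepsilon$. Woodruff and Yasuda gave coresets whose size is independent of $m$ and optimal up to polylogarithmic factors. We remove all of these factors: $O(d/\varepsilon^2)$ rows suffice for $1\le p\le2$, and $O(d^{p/2}/\varepsilon^p)$ rows suffice for $p>2$. Both bounds are tight up to constants.

For $p>2$ we also determine how the size depends on $m$, up to an additive term that comes from the single response problem. This gives polynomial savings. The first $d^{p/2}$ responses need only $O(\varepsilon^{-2}d^{p/2}\log 2d)$ rows. Beyond that, for $2<p\le4$, the responses cost $\Theta(\min\{d^{p/2}\varepsilon^{-p},\,dm^{1-2/p}\varepsilon^{-2},\,dm\})$ rows, and for larger $p$ each integer below $p/2$ contributes its own regime. A polynomial time algorithm attains these bounds, with one factor of $\log d$ on the single response term.

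## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ be a design matrix with rows $a_i^\top$, and let $B\in\mathbb R^{n\times m}$ hold $m$ responses. Multiple $\ell_p$ regression asks for a matrix $X$ that makes $\|AX-B\|_{p,p}^p=\sum_{i,j}|(AX-B)_{ij}|^p$ small. We ask how many rows must be kept to preserve this objective.

**Definition 1.1 (Strong coreset).** A diagonal matrix $S$ is a *strong $\varepsilon$-coreset* for $(A,B)$ if
$$\|S(AX-B)\|_{p,p}^p=(1\pm\varepsilon)\|AX-B\|_{p,p}^p\qquad\text{for all }X\in\mathbb R^{d\times m}.$$
Its *size* is $\operatorname{nnz}(S)$, the number of nonzero entries.

Throughout, $p\ge1$ is fixed, $0<\varepsilon<1$, and $D=d^{\max\{1,p/2\}}$. The symbols $O,\Omega,\lesssim$ hide constants depending only on $p$, and on the exponent $s$ where it appears.

For one response, Lewis weight sampling gives size $\tilde O(D/\varepsilon^2)$ [BLM89, Tal90, LT91, CP15]. The logarithms in $d$ were recently removed. Size $O(d/\varepsilon^2)$, previously known for $p=2$ [BSS12], was obtained by Reis and Rothvoss for $p=1$ [RR26] and by Dai and Kosov for $1<p<2$ [DK26b]. For $p>2$, Pellegrino and Teixeira obtained $O(d^{p/2}/\varepsilon^s)$ for every fixed $s>2$ [PT26]. These theorems sparsify a single subspace. Applied to $[A\ B]$, they replace $d$ by $d+m$.

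### 1.1 Multiple $\ell_p$ regression

Woodruff and Yasuda [WY24] eliminated the dependence on $m$. At constant failure probability their coresets have size
$$O\Big(\frac d{\varepsilon^2}(\log d)^2\log\frac d\varepsilon\Big)\quad(p<2),\qquad\quad O\Big(\frac{d^{p/2}}{\varepsilon^p}(\log d)^2\log\frac d\varepsilon\Big)\quad(p>2).$$
For $p>2$ they also proved a lower bound of $\Omega(d^{p/2}/\varepsilon^p)$, using $m=d^{p/2}/\varepsilon^p$ responses. To our knowledge these remain the best bounds. The recent $\varepsilon^{-2}$ coresets of [LMW26] concern the different problem of subspace approximation.

Two gaps remain. The first is the polylogarithmic factor. Independent sampling cannot remove it, because of the coupon collector effect. Nor can the new sparsifiers simply be substituted into [WY24]. That analysis needs each response to be preserved with good probability, and a sparsifier built for one subspace offers no such guarantee. The second gap is the range $1\ll m\ll d^{p/2}/\varepsilon^p$ for $p>2$, over which the accuracy dependence changes from $\varepsilon^{-2}$ to $\varepsilon^{-p}$.

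### 1.2 Optimal strong coresets

Our first result closes the first gap.

**Theorem 1.2 (Optimal dimension-free coresets).** Every $(A,B)$ has a strong $\varepsilon$-coreset of size
$$\operatorname{nnz}(S)=\begin{cases}O(d/\varepsilon^2)&1\le p\le2,\\ O(d^{p/2}/\varepsilon^p)&p>2.\end{cases}$$

Among bounds independent of $m$, these are optimal for every $d$ and every $\varepsilon$ below a constant (Section 4).

#### 1.2.1 Making a sparsifier behave like a random sample

Write
$$|u-b|^p=|u|^p+|b|^p+\psi(u,b).\tag{1}$$
The first term calls for a sparsifier of $A$ alone. The second is preserved by one linear equation on the weights. All interaction with the responses lies in the *cross term* $\psi$.

As in Talagrand's halving method [Tal90], we delete a constant fraction of the rows in each round. We show that the mere existence of subspace sparsifiers forces the set of weight changes that are harmless for $A$ to have large Gaussian measure. Rothvoss's partial coloring method [Rot17] projects a Gaussian vector onto this set, intersected with a cube. Projection is a contraction, so the result is no larger in expectation than a Gaussian vector, up to a constant, in any seminorm. It can therefore be analyzed as a random coloring for every response. Subgaussian colorings play a similar role in [DGLN19].

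#### 1.2.2 Bounding the cross term

For one response, we bound the Gaussian process of the cross term with no logarithmic loss. The bound grows more slowly than $\|Ax\|_p^p$. This slack lets us combine the responses by Hölder's inequality, using only a fixed moment of each column's error. In [MMWY22, WY24] the quantity analyzed is $|u-b|^p-|b|^p$, which still contains $|u|^p$ and has no such slack.

### 1.3 Dependence on the number of responses

For $p>2$ and each integer $1\le q<p/2$, define
$$\Gamma_q=\min\Big\{\frac{d^{p/2}}{\varepsilon^p},\ \frac{d^q\,m^{1-2q/p}}{\varepsilon^2},\ \frac{d^{(q+1)/2}\,m^{1-q/p}}{\varepsilon},\ d^qm\Big\},\qquad\Gamma=\max_{1\le q<p/2}\Gamma_q .$$
For $p\le2$ put $\Gamma=0$.

**Theorem 1.3 (Coresets for $m$ responses).** Fix $p>2$ and $s>2$. Every $(A,B)$ has a strong $\varepsilon$-coreset of size
$$O\Big(\Gamma+d^{p/2}\min\{\varepsilon^{-s},\ \varepsilon^{-2}\log2d\}\Big).$$
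If $m\le d^{p/2}$, then $\Gamma\le d^{p/2}/\varepsilon^2$. If $m\ge d^{p/2}$ and $\varepsilon$ is below a constant, some instance requires size $\Omega(\Gamma)$.

In the latter range, the optimal size is thus $\Theta(\Gamma)$ whenever $\Gamma$ dominates the additive term. For example, with $p=3$, $\varepsilon=1/d$ and $m=d^3$, it is $\Theta(d^4)$, whereas [WY24] gives $\tilde O(d^{4.5})$.

For $p$ not an even integer, Li [Li26] proves a lower bound for subspace embeddings that matches Lewis weight sampling up to logarithms. Wherever that bound applies, Theorem 1.3 gives the optimal size up to logarithms for every $m$.

The term $\Gamma_q$ is the cost of the degree $q$ term in the Taylor expansion of $\psi$. Every degree matters. Put
$$\zeta=\sqrt d\;m^{-1/p}.$$
If $m$ is a large enough power of $d$ and $\varepsilon=\zeta^qd^{1/2-q}$, then Theorem 1.3 gives optimal size $\Theta(d^qm)$.

To control the Taylor terms, we make the coloring orthogonal to their leading singular directions. This is a known device in discrepancy theory; see [Lar19]. The resulting $1/\varepsilon$ rate is analogous to that of kernel density coresets [PhT20].

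Omitting the subspace sparsifiers makes the construction efficient.

**Theorem 1.4 (Efficient construction).** A randomized algorithm running in expected polynomial time outputs, with probability at least $9/10$, a strong $\varepsilon$-coreset of size $O(\Gamma+\varepsilon^{-2}D\log2d)$.

For $p>2$ this is $O(d^{p/2}/\varepsilon^p)$ as soon as $\varepsilon^{p-2}\le1/\log2d$. We ignore numerical precision in the standard subroutines used: regression, Lewis weights, singular vectors and convex quadratic programs. Theorem 1.2 in its full range is an existence result, and we do not claim the near-linear running time of [WY24].

### 1.4 Open directions

**Question 1.5.** Can coresets of the size in Theorem 1.2 be computed in input sparsity time?

**Question 1.6.** For even $p>2$, what is the optimal size when the additive term in Theorem 1.3 dominates?

## 2 Preliminaries

### 2.1 Lewis weights and subspace sparsifiers

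**Fact 2.1 ([Lew78]; see [CP15] for computation).** If $A$ has rank $d$, then after a change of basis in $\mathbb R^d$ we have $a_i=\tau_i^{1/p}v_i$, where $\tau_i\ge0$, $\|v_i\|_2=1$ and $\sum_i\tau_iv_iv_i^\top=I_d$. In particular $\sum_i\tau_i=d$.

If the rank is smaller, we work in the row space; our upper bounds are increasing in $d$. For $p>2$, Hölder's inequality gives $\|x\|_2\le d^{1/2-1/p}\|Ax\|_p$. In that case we rescale the basis so that
$$\|x\|_2\le\|Ax\|_p,\qquad\|a_i\|_2^p=d^{p/2-1}\tau_i.\tag{2}$$

From now on $s=2$ if $p\le2$, and $s>2$ is arbitrary but fixed if $p>2$.

**Theorem 2.2 ([RR26, Theorem 1], [DK26b, Theorem 1.1], [BSS12], [PT26, Theorem A]).** For every $A$ and $\varepsilon$ there is $z\in\mathbb R^n_{\ge0}$ with $\operatorname{nnz}(z)\lesssim D\varepsilon^{-s}$ and $\sum_iz_i|a_i^\top x|^p=(1\pm\varepsilon)\|Ax\|_p^p$ for all $x$.

Below, $g$ and $g'$ are independent standard Gaussian vectors. The next result is used only for Theorem 1.4.

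**Theorem 2.3 ([DK26a, Theorem 1.1]).** Let $1\le p\le2$, and let $E$ be a $d$-dimensional subspace on which $\|y\|_\infty\le\sqrt\delta\|y\|_2$. Then
$$\mathbb E\sup_{y\in E,\ \|y\|_p\le1}\Big|\sum_ig_i|y_i|^p\Big|\lesssim\sqrt{\delta\log2d}.$$

### 2.2 Gaussian processes and partial colorings

We use the following standard facts [LT91, Pis86]. Here $\mathcal N$ is any seminorm, $\gamma$ is standard Gaussian measure, and $\gamma_H$ is its analogue on a subspace $H$.

* **(G1)** If $\|M\|_{\rm op}\le1$, then $\mathbb E\mathcal N(Mg)\le\mathbb E\mathcal N(g)$. Also $(\mathbb E\mathcal N(g)^r)^{1/r}\lesssim\sqrt r\,\mathbb E\mathcal N(g)$ for $r\ge1$.
* **(G2)** (Sudakov–Fernique.) Decreasing the $L_2$ increments of a centered Gaussian process does not increase its expected supremum. In particular, if $\phi_i(0)=0$ and $\phi_i$ is $L_i$-Lipschitz on the relevant range, then
$$\mathbb E\sup_{\|x\|_2\le t}\Big|\sum_ig_i\phi_i(a_i^\top x)\Big|\le2t\Big(\sum_iL_i^2\|a_i\|_2^2\Big)^{1/2}.$$
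* **(G3)** If $Y_1,\dots,Y_M$ are $L$-Lipschitz functions of $g$, then $\mathbb E\max_lY_l\le\max_l\mathbb EY_l+L\sqrt{2\log M}$.
* **(G4)** (Sudakov and dual Sudakov.) The index set of a centered Gaussian process with expected supremum $W$ is covered by $e^{O(W^2/\delta^2)}$ balls of radius $\delta$ in the $L_2$ metric of the process. The Euclidean unit ball is covered by $e^{O((\mathbb E\mathcal N(g))^2/\delta^2)}$ balls of $\mathcal N$-radius $\delta$.
* **(G5)** (Maurey–Pisier.) If $F$ is Lipschitz and $\mathbb EF(g)=0$, then $\mathbb E\mathcal N(F(g))\le\frac\pi2\mathbb E\mathcal N(\nabla F(g)g')$.
* **(G6)** If $K$ is symmetric and convex, then $\gamma(K+z)\le\gamma(K)\le\gamma_H(K\cap H)$.

**Theorem 2.4 (Rothvoss [Rot17], subspace version).** There is an absolute constant $c_0>0$ with the following property. Let $k\ge1/c_0$, let $H\subseteq\mathbb R^k$ have codimension at most $c_0k$, and let $K$ be closed, symmetric and convex with $\gamma_H(K\cap H)\ge e^{-c_0k}$. With probability at least $1/2$, the point of $K\cap H\cap[-1,1]^k$ nearest to $g$ has at least $c_0k$ coordinates in $\{-1,1\}$.

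## 3 Strong coresets

We first describe one round, on an instance with $n\ge CD$ rows for a large constant $C$.

Let $\beta_j=\|Be_j\|_p$ and $\bar B_{ij}=B_{ij}/\beta_j$. Zero columns have no cross term and are omitted from $\bar B$. We change only the weights of rows in
$$I=\Big\{i:\ \tau_i\le\frac{4d}n,\quad\sum_j|\bar B_{ij}|^p\le\frac{4m}n\Big\}.$$
By Markov's inequality, $|I|\ge n/2$.

For each integer $1\le q<p/2$, let $c_q(b)=\binom pq(-\operatorname{sgn}b)^q|b|^{p-q}$. This is the $q$th Taylor coefficient of $u\mapsto|u-b|^p$ at zero. In the basis (2), let $\Phi_q$ be the matrix whose row $i\in I$ is
$$\big(c_q(\bar B_{ij})\,a_i^{\otimes q}\big)_j .$$
It has at most $md^q$ columns.

Let $H\subseteq\mathbb R^I$ be the orthogonal complement of the vector $(\|e_i^\top B\|_p^p)_{i\in I}$ and of the top $\lfloor c_0n/(2p)\rfloor$ left singular vectors of each $\Phi_q$. Its codimension is at most $1+c_0n/4\le c_0|I|$. Let $P$ be the orthogonal projection onto $H$.

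A round multiplies the weight of each row $i\in I$ by $1+\sigma_i$, for some $\sigma\in H\cap[-1,1]^I$. Its errors are measured by two seminorms, with $0/0=0$:
$$\Delta_0(\sigma)=\sup_x\frac{\big|\sum_{i\in I}\sigma_i|a_i^\top x|^p\big|}{\|Ax\|_p^p},\qquad\Delta_1(\sigma)=\sup_X\frac{\big|\sum_{i\in I}\sigma_i\sum_j\psi((AX)_{ij},B_{ij})\big|}{\|AX\|_{p,p}^p+\|B\|_{p,p}^p}.$$

The first lemma below is proved in Appendix A, and the next two in Appendix B.

**Lemma 3.1 (Colorings dominated by a Gaussian).** There is a random $\sigma\in H\cap[-1,1]^I$, always having at least $c_0n/4$ entries equal to $-1$, such that $\mathbb E\mathcal N(\sigma)\le2\pi\,\mathbb E\mathcal N(Pg)$ for every seminorm $\mathcal N$. It can be chosen to have either one of the following properties:

(a) $\Delta_0(\sigma)\lesssim(D/n)^{1/s}$ always;

(b) $\sigma$ can be sampled in expected polynomial time.

**Lemma 3.2 (Cross term for one response).** Put $\eta_q=0$ if $n\ge(2p/c_0)md^q$, and otherwise put
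$$\eta_q=\min\Big\{\Big(\frac Dn\Big)^{1/p},\ \zeta^q\sqrt{\frac mn},\ \zeta^q\sqrt d\,\frac mn\Big\}.$$
Let $\eta=\sqrt{D/n}+\sum_{1\le q<p/2}\eta_q$. For every column $b$ of $\bar B$ and every $t\ge1$,
$$\mathbb E\sup_{\|Ax\|_p\le t}\Big|\sum_{i\in I}(Pg)_i\,\psi(a_i^\top x,b_i)\Big|\lesssim\eta\,t^{p-1/2}.$$

**Lemma 3.3 (Subspace term).** $\mathbb E\Delta_0(g)\lesssim\sqrt{D\log(2d)/n}$.

We next pass from one response to all of them.

**Lemma 3.4.** $\mathbb E\Delta_1(Pg)\lesssim\eta$.

*Proof.* Let
$$Z_j=\sup_x\frac{\big|\sum_{i\in I}(Pg)_i\psi(a_i^\top x,\bar B_{ij})\big|}{\max\{1,\|Ax\|_p\}^{p-1/4}}.$$
Lemma 3.2 at $t=2^l$ gives $\mathbb EZ_j\lesssim\eta\sum_{l\ge0}2^{-l/4}\lesssim\eta$. By (G1), $\mathbb EZ_j^{4p}\lesssim\eta^{4p}$.

Fix $X$ and put $t_j=\|AXe_j\|_p$. Since $\psi$ is homogeneous of degree $p$, the numerator of $\Delta_1(Pg)$ is at most
$$\sum_jZ_j\beta_j^{1/4}\max\{\beta_j,t_j\}^{p-1/4}\le\Big(\sum_j\beta_j^pZ_j^{4p}\Big)^{\frac1{4p}}\Big(\sum_j(\beta_j^p+t_j^p)\Big)^{1-\frac1{4p}}.$$
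Hence $\Delta_1(Pg)^{4p}\le\sum_j\beta_j^pZ_j^{4p}\big/\sum_j\beta_j^p$. Taking expectations finishes the proof. ∎

*Proof of Theorems 1.2 and 1.4 and the upper bound in Theorem 1.3.* Subtracting a 2-approximate fit from $B$ only translates $X$. We may therefore assume $\|B\|_{p,p}\le2\|AX-B\|_{p,p}$ for all $X$. By the triangle inequality,
$$V_0(X):=\|AX\|_{p,p}^p+\|B\|_{p,p}^p\le(3^p+2^p)\|AX-B\|_{p,p}^p.\tag{3}$$

When using Lemma 3.1(a), let $N=\Gamma+D\varepsilon^{-s}$. When using (b), let $N=\Gamma+D\varepsilon^{-2}\log2d$. While more than $CN$ rows remain, draw $\sigma$ for the current instance, multiply row $i\in I$ of both matrices by $(1+\sigma_i)^{1/p}$, and delete the rows with $\sigma_i=-1$.

In a round with $n>CN$ rows, $\eta_q\le\varepsilon(\Gamma_q/n)^{1/p}$. Indeed, according to which of its four terms defines $\Gamma_q$, the value $\eta_q$ is at most
$$\varepsilon(\Gamma_q/n)^{1/p},\qquad\varepsilon(\Gamma_q/n)^{1/2},\qquad\varepsilon\Gamma_q/n,\qquad\text{or}\qquad0.$$
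Let $\Delta=\Delta_0(\sigma)+\Delta_1(\sigma)$. Conditionally on earlier rounds, Lemmas 3.1, 3.3 and 3.4 and (G1) give
$$\mathbb E\Delta\lesssim\varepsilon(N/n)^{1/\max\{p,s\}}.$$
The row counts decrease geometrically. So the sum $\Sigma$ of the values $\Delta$ over all rounds satisfies $\mathbb E\Sigma\lesssim\varepsilon C^{-1/\max\{p,s\}}$.

Let $V(X)$ be the analogue of $V_0(X)$ for the current instance. A round preserves $\|B\|_{p,p}^p$ exactly, because $\sigma\in H$. By (1), it changes the loss at $X$ by at most $\Delta V(X)$. It also multiplies $V(X)$ by at most $1+\Delta$. The total change in the loss is therefore at most $(e^\Sigma-1)V_0(X)$, simultaneously for all $X$.

For large enough $C$, Markov's inequality and (3) show that the remaining weighted rows form a strong $\varepsilon$-coreset with probability at least $9/10$. There are at most $CN$ of them.

Version (b) proves Theorem 1.4, and the better of the two versions gives the upper bound in Theorem 1.3. Version (a) gives Theorem 1.2: for $p>2$, take $s=p$ and use $\Gamma\le d^{p/2}/\varepsilon^p$. Finally, if $m\le d^{p/2}$, then $d^qm^{1-2q/p}\le d^{p/2}$, so $\Gamma\le d^{p/2}/\varepsilon^2$. ∎

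## 4 Lower bounds

Both bounds in this section allow arbitrary nonnegative weights. The proofs are in Appendix C.

**Theorem 4.1.** Let $p>2$, let $\varepsilon$ be below a constant depending on $p$, and let $m\ge d^{p/2}$. There is an instance with $d$ features and $m$ responses for which every strong $\varepsilon$-coreset has size $\Omega(\Gamma)$.

This completes Theorem 1.3. For $m\ge d^{p/2}/\varepsilon^p$ it recovers the lower bound of [WY24], whose construction ours extends.

For $p<2$, the bound $d/\varepsilon^2$ is already known to be tight up to logarithms [LWW21]. With enough responses, the logarithms disappear from the lower bound as well.

**Theorem 4.2.** Let $p\ge1$, $\varepsilon\le1/4$ and $m\ge25/\varepsilon^2$. For every $d$ there is an instance for which every strong $\varepsilon$-coreset has size $\Omega(d/\varepsilon^2)$.

## A Partial colorings from subspace sparsifiers

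Let $k=|I|$ and $K=\{\sigma\in\mathbb R^I:\Delta_0(\sigma)\le1\}$. This is a closed symmetric convex set containing $[-1,1]^I$.

**Lemma A.1.** There is $\theta\lesssim(D/k)^{1/s}$ with $\gamma(\theta K)\ge e^{-c_0k}$.

*Proof.* Given $y\in\mathbb R^I_{\ge0}$, apply Theorem 2.2 to the rows $y_i^{1/p}(a_i,1)\in\mathbb R^{d+1}$. For a suitable constant $C_1$ and every $\ell\ge C_1D$, this gives $z\ge0$ with
$$\operatorname{nnz}(z)\le\ell,\qquad\|z\|_1\le2\|y\|_1,\qquad y-z\in\|y\|_\infty(C_1D/\ell)^{1/s}K.\tag{4}$$
The second property comes from the query $(0,1)$, and the third from the queries $(x,0)$.

We use (4) to cover the cube by few translates of a small multiple of $K$. Fix a small constant $c>0$, put $\ell_j=ck2^{-j}$, and let $J\ge0$ be the first index with $\ell_J<C_1D$.

Start from any $y^0\in[0,1]^I$. For $j<J$, apply (4) to $y^j$ and $\ell_j$ to obtain $z^j$. Round $z^j$ down coordinatewise to a vector $r^j$ of multiples of $2^{-j-1}$, and set $y^{j+1}=z^j-r^j$. Then $0\le y^j\le2^{-j}$ for all $j$, and
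$$y^0-\sum_{j<J}r^j=\sum_{j<J}(y^j-z^j)+y^J\in\theta_0K,\qquad\theta_0=\sum_{j<J}2^{-j}\Big(\frac{C_1D2^j}{ck}\Big)^{1/s}+2^{-J}.$$
Since $s\ge2$ and $2^{-J}\le\min\{1,C_1D/(ck)\}$, we have $\theta_0\lesssim(D/(ck))^{1/s}$.

The vector $2^{j+1}r^j$ has nonnegative integer entries, at most $\ell_j$ of them nonzero, and their sum is at most $4k$. It is determined by its support in $[k]$ and its set of positive partial sums in $[4k]$. Hence it has at most $(5ek/(2\ell_j))^{2\ell_j}$ possible values. The logarithm of the number of possible sums $\sum_jr^j$ is thus at most
$$\sum_{j\ge0}2ck2^{-j}\log\frac{5e2^j}{2c}\le\frac{c_0k}2$$
when $c$ is small enough. So $[0,1]^I$ is covered by at most $e^{c_0k/2}$ translates of $\theta_0K$.

Choose a constant $R$ with $\gamma([-R,R]^I)\ge e^{-c_0k/2}$. Some translate of $2R\theta_0K$ then has measure at least $e^{-c_0k}$. By (G6), so does $2R\theta_0K$. ∎

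*Proof of Lemma 3.1.* For (a), let $L=\theta K\cap H\cap[-1,1]^I$. For (b), let $L=H\cap[-1,1]^I$. Let $F$ be the nearest point map onto $L$. It is odd and 1-Lipschitz, and $F=PF$. Applying (G5) and (G1) to the seminorm $\mathcal N\circ P$ gives
$$\mathbb E\mathcal N(F(g))\le\tfrac\pi2\,\mathbb E\mathcal N(P\nabla F(g)g')\le\tfrac\pi2\,\mathbb E\mathcal N(Pg).$$

Theorem 2.4 applies in case (a) by Lemma A.1 and (G6), and trivially in case (b). By symmetry, with probability at least $1/4$ the vector $F(g)$ has at least $c_0k/2\ge c_0n/4$ entries equal to $-1$. Let $\sigma$ be $F(g)$ conditioned on this event. Conditioning multiplies the expectation of a nonnegative variable by at most $4$.

In case (a), $\Delta_0(\sigma)\le\theta$. In case (b), computing $F(g)$ is a convex quadratic program, and at most four trials are needed in expectation. ∎

## B Gaussian process bounds

Rows with $a_i=0$ contribute nothing here, so we discard them. Throughout, $b$ is a column of $\bar B$, and hence $\|b\|_p\le1$. By (G1), any bound proved for $g$ also holds for $Pg$.

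### B.1 Estimates for $p\le2$

Use the basis of Fact 2.1 and write $u_i=\langle v_i,x\rangle$. Define
$$\rho(u)=\min\{u^2,|u|^{1/2}\},\qquad\mathcal R(x)=\sum_i\tau_i\rho(u_i).$$
The next proof combines Talagrand's projection of a Gaussian onto the subspace [Tal90], an entropy iteration in the spirit of [BLM89], and the Rubio de Francia construction of weights.

**Lemma B.1.** Suppose $\phi_i(0)=0$, $|\phi_i|\le L_i$, and $\phi_i$ is $L_i$-Lipschitz. Put $W(x)=\sum_ig_i\sqrt{\tau_i}\,\phi_i(u_i)$ and $\Lambda=\sum_i\tau_iL_i^2$. For all $R,\theta>0$,
$$\mathbb E\sup_{\mathcal R(x)\le R}|W(x)|\lesssim\sqrt{\Lambda R},\qquad\quad\mathbb E\sup_x\big(|W(x)|-\theta\mathcal R(x)\big)\lesssim\Lambda/\theta.$$

*Proof.* By scaling, assume $\Lambda=1$.

*Choice of weights.* The operator $(\mathcal Ty)_i=\sum_l\tau_l\langle v_i,v_l\rangle^2y_l$ preserves nonnegativity and the sum $\sum_i\tau_iy_i$. Therefore $\omega=\sum_{j\ge0}2^{-j}\mathcal T^j\big((L_i^2)_i\big)$ satisfies
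$$\omega_i\ge L_i^2,\qquad\sum_i\tau_i\omega_i=2,\qquad\mathcal T\omega\le2\omega.$$
Let $h=\sum_ig_i\sqrt{\tau_i\omega_i}\,v_i$, and let $|x|_\omega^2=\mathbb E\langle h,x\rangle^2=\sum_i\tau_i\omega_iu_i^2$. The Gaussian $h_i=\langle h,v_i\rangle$ has variance $(\mathcal T\omega)_i\le2\omega_i$, and $\langle h,x\rangle=\sum_i\tau_ih_iu_i$. Indices with $\omega_i=0$ have $h_i=0$ and are omitted below.

*Width of a piece.* Let $U=\{x:\mathcal R(x)\le R\}$. Since $\rho(u-u')\le4\rho(u)+4\rho(u')$, every $x\in U-U$ has $\mathcal R(x)\le8R$. For such $x$, apply Cauchy–Schwarz to the indices with $|u_i|\le1$. On the other indices, apply Hölder's inequality to
$$|h_iu_i|=(\omega_iu_i^2)^{3/8}\,\rho(u_i)^{1/2}\,(h_i^8/\omega_i^3)^{1/8}.$$
This gives
$$|\langle h,x\rangle|\le\sqrt{8R}\,\Big[\Big(\sum_i\tau_ih_i^2\Big)^{1/2}+|x|_\omega^{3/4}\Big(\sum_i\tau_ih_i^8/\omega_i^3\Big)^{1/8}\Big].$$
Both random sums have expectation $O(1)$. Subtracting a fixed point of $U'$, we see that every $U'\subseteq U$ of $|\cdot|_\omega$-diameter at most $M$, where $M\ge1$, satisfies
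$$\mathbb E\sup_{x\in U'}\langle h,x\rangle\lesssim M^{3/4}\sqrt R.\tag{5}$$

*Covering.* By (5) and (G4), such a set $U'$ splits into $e^{O(RM^{-1/2})}$ sets of diameter at most $M/2$. The set $U$ is bounded, so we can start from a large power of two and halve repeatedly. The exponents form a geometric series, and $U$ splits into $e^{O(R)}$ sets of diameter at most $1$.

On each such set, (G2) and (5) give $\mathbb E\sup W\lesssim\sqrt R$, because $L_i^2\le\omega_i$. Each supremum is a 1-Lipschitz function of $g$, because $|\phi_i|\le L_i$. By (G3), $\mathbb E\sup_UW\lesssim\sqrt R$. Since $W(0)=0$, we have $\sup_U|W|\le\sup_UW+\sup_U(-W)$, and the first claim follows.

*The second claim.* Put $R_l=2^l/\theta^2$ and $Y_l=\sup_{\mathcal R(x)\le R_l}|W(x)|$. By (G1), $\mathbb EY_l^4\lesssim R_l^2$. The expectation in question is at most
$$\mathbb EY_0+\sum_{l\ge1}\mathbb E(Y_l-\theta R_{l-1})_+\le\mathbb EY_0+\sum_{l\ge1}\frac{\mathbb EY_l^4}{(\theta R_{l-1})^3}\lesssim\frac1\theta.\qquad∎$$

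*Proof of Lemma 3.2 for $p\le2$.* If $p=2$, then $\psi(u,b)=-2ub$, and (G2) gives the bound $O(t\sqrt{d/n})$.

Let $p<2$. Write $b_i=\tau_i^{1/p}y_i$, so that $\psi(a_i^\top x,b_i)=\tau_i\psi(u_i,y_i)$. The classical formula $|u|^p=C_p\int_0^\infty(1-\cos(u/\lambda))\lambda^{p-1}d\lambda$ gives
$$\psi(u,y)=C_p\int_0^\infty\chi(u/\lambda,y/\lambda)\,\lambda^{p-1}d\lambda,\qquad\chi(u,y)=\cos u+\cos y-1-\cos(u-y).$$
The function $\chi(\cdot,y)$ vanishes at zero. Its absolute value and its Lipschitz constant are both at most $4\min\{1,|y|\}$.

Put $\Lambda_\lambda=16\sum_i\tau_i\min\{1,y_i^2/\lambda^2\}$. Since $1/2<p<2$, integrating term by term gives
$$\int_0^\infty\Lambda_\lambda\lambda^{p-1}d\lambda\lesssim\|b\|_p^p\le1,\qquad\int_0^\infty\mathcal R(x/\lambda)\lambda^{p-1}d\lambda\lesssim\|Ax\|_p^p.$$
For each $\lambda$, apply the second claim of Lemma B.1 in the variable $x/\lambda$, with $\theta=t^{-p/2}$. Integrating over $\lambda$ yields
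$$\mathbb E\sup_{\|Ax\|_p\le t}\Big|\sum_ig_i\sqrt{\tau_i}\,\psi(u_i,y_i)\Big|\lesssim\theta t^p+\frac1\theta=2t^{p/2}.$$
The coefficients we need are $\tau_i\mathbf 1_{i\in I}\le\sqrt{4d/n}\,\sqrt{\tau_i}$. By (G1), the required expectation is $O(\sqrt{d/n}\,t^{p/2})$. Finally, $p/2\le p-1/2$. ∎

*Proof of Lemma 3.3 for $p\le2$.* Let $\delta=\min_i\tau_i$ and $n_i=\lceil\tau_i/\delta\rceil$, so that $\tau_i\le\delta n_i\le2\tau_i$. Let $E$ be the space of vectors listing each $u_i$ exactly $n_i$ times. Such a vector $y$ satisfies $\|y\|_\infty\le\|x\|_2\le\sqrt\delta\|y\|_2$. Apply Theorem 2.3 and add up the Gaussians attached to the copies of each coordinate. This gives
$$\mathbb E\sup_{\|Ax\|_p\le1}\Big|\sum_ig_i\sqrt{\delta n_i}\,|u_i|^p\Big|\lesssim\sqrt{\log2d}.$$
Now use (G1) and $\tau_i\mathbf 1_{i\in I}\le\sqrt{4d/n}\,\sqrt{\delta n_i}$. ∎

### B.2 Estimates for $p>2$

Use the basis (2), and put $\kappa=(4D/n)^{1/p}\le1$. Then $\|a_i\|_2\le\kappa$ for $i\in I$, and $T=\{x:\|Ax\|_p\le1\}$ lies in the Euclidean unit ball.

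In the next lemma, nets serve only to locate the coordinates that contribute. Their values are then handled by contraction, which avoids the loss in Dudley's integral.

**Lemma B.2.** Let $J\subseteq I$, $\lambda>0$ and $k\ge(2/\lambda)^p$. Suppose each $\phi_i$ is 1-Lipschitz, vanishes on $[-\lambda,\lambda]$, and satisfies $|\phi_i|\le\lambda$. Then
$$\mathbb E\sup_{x\in T}\Big|\sum_{i\in J}g_i\phi_i(a_i^\top x)\Big|\lesssim\kappa\sqrt{k\log(e+|J|/k)}.$$

*Proof.* Let $r=\max\{4,\log(|J|/k)\}$ and $\mathcal N(x)=(\sum_{i\in J}|a_i^\top x|^r)^{1/r}$. Then $\mathbb E\mathcal N(g)\lesssim\kappa\sqrt r\,|J|^{1/r}\lesssim\kappa\sqrt r\,k^{1/r}$.

For $l\ge1$ put $\delta_l=\lambda/(16l^2)$. By (G4), $T$ has a net $T_l$ of $\mathcal N$-radius $\delta_l(k2^{-l})^{1/r}$ with
$$\sqrt{\log|T_l|}\lesssim(\kappa/\lambda)\sqrt r\,l^22^{l/4}.$$
Given $x\in T$, let $x_l\in T_l$ be its approximation. The set $E_l=\{i\in J:|a_i^\top(x-x_l)|>\delta_l\}$ has at most $k2^{-l}$ elements. Define
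$$\lambda_l=\frac\lambda2+2\sum_{j<l}\delta_j+\delta_l,\qquad J_l=\{i\in J:|a_i^\top x_l|>\lambda_l\},\qquad F_l=J_l\setminus\bigcup_{j<l}J_j.$$

An index in $F_1\setminus E_1$ has $|a_i^\top x|>\lambda/2$, and there are at most $k$ such indices. For $l\ge2$ we have $\lambda_l-\lambda_{l-1}=\delta_l+\delta_{l-1}$, so $F_l\subseteq E_l\cup E_{l-1}$. Hence $|F_l|\le3k2^{-l}$ for every $l$.

For large $l$ the set $E_l$ is empty, and $\lambda_l+\delta_l<\lambda$ for all $l$. So the disjoint sets $F_l$ together contain every $i$ with $\phi_i(a_i^\top x)\ne0$.

The set $F_l$ is determined by $x_1,\dots,x_l$. It therefore ranges over a fixed family $\mathcal F_l$ with $\sqrt{\log|\mathcal F_l|}\lesssim(\kappa/\lambda)\sqrt r\,l^32^{l/4}$.

For a fixed set $F$, let $Y_F=\sup_{\|x\|_2\le1}|\sum_{i\in F}g_i\phi_i(a_i^\top x)|$. By (G2), $\mathbb EY_F\le2\kappa\sqrt{|F|}$. Also $Y_F$ is $\lambda\sqrt{|F|}$-Lipschitz in $g$. By (G3), the expectation in the lemma is at most
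$$\sum_l\mathbb E\max_{F\in\mathcal F_l}Y_F\lesssim\kappa\sqrt{kr}\sum_ll^32^{-l/4}\lesssim\kappa\sqrt{kr}.\qquad∎$$

**Lemma B.3.** Let $f_i$ be locally Lipschitz with $f_i(0)=0$, and put $\mathcal W=\mathbb E\sup_{x\in T}|\sum_{i\in I}g_if_i(a_i^\top x)|$.

(i) If $|f_i'(u)|\le|b_i||u|^{p-2}$ almost everywhere, then $\mathcal W\lesssim\kappa^{p/2}$.

(ii) If $|f_i'(u)|\le|u|^{p-1}$ almost everywhere, then $\mathcal W\lesssim\kappa^{p/2}\sqrt{\log2d}$.

*Proof.* For $\lambda\in\{\kappa/2,\kappa/4,\dots\}$ let
$$f_{i,\lambda}(u)=\int_0^uf_i'(v)\,\mathbf 1\{\lambda<|v|\le2\lambda\}\,dv.$$
These functions sum to $f_i$ on $[-\kappa,\kappa]$. Each vanishes on $[-\lambda,\lambda]$ and is bounded by $\lambda$ times its Lipschitz constant. Fix $\lambda$ and put $k=\lceil(2/\lambda)^p\rceil=\Theta(\lambda^{-p})$.

In case (i), the Lipschitz constants are $O(|b_i|\lambda^{p-2})$. Order $I$ by decreasing $|b_i|$. By (G2) and Hölder's inequality, the first $k$ indices contribute $O(\kappa\lambda^{p-2}k^{1/2-1/p})$. For $j\ge0$, the indices of rank in $(2^jk,2^{j+1}k]$ have $|b_i|\le(2^jk)^{-1/p}$. By Lemma B.2 they contribute
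$$O\big(\kappa\lambda^{p-2}k^{1/2-1/p}\,2^{-j/p}\sqrt{j+1}\big).$$
Summing over $j$, the contribution of level $\lambda$ is $O(\kappa\lambda^{p/2-1})$.

In case (ii), apply Lemma B.2 with $J=I$. Since $n/k\le n\kappa^p=4D$, level $\lambda$ contributes $O(\kappa\lambda^{p/2-1}\sqrt{\log2d})$.

Because $p>2$, both bounds sum geometrically over $\lambda$. ∎

Since $\kappa^{p/2}=2\sqrt{D/n}$, part (ii) with $f_i(u)=|u|^p/p$ proves Lemma 3.3 for $p>2$.

*Proof of Lemma 3.2 for $p>2$.* Write
$$\psi(u,b_i)=\sum_{1\le q<p/2}c_q(b_i)u^q+r_i(u).$$

*The remainder.* Let $Q=\lceil p/2\rceil$, which is less than $p$. For $|u|\le|b_i|$, Taylor's theorem gives
$$|r_i'(u)|\lesssim|b_i|^{p-Q}|u|^{Q-1}+|u|^{p-1}\lesssim|b_i|^{p/2}|u|^{p/2-1}.$$
For $|u|>|b_i|$, the mean value theorem gives $|\partial_u\psi(u,b_i)|\lesssim|b_i||u|^{p-2}$. Also $|b_i|^{p-q}|u|^{q-1}\le|b_i||u|^{p-2}$ there, so $|r_i'(u)|\lesssim|b_i||u|^{p-2}$.

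Split $r_i(u)=\int_0^ur_i'$ according to these two ranges, and recall that $|a_i^\top x|\le\kappa t$. The first part has Lipschitz constant $O(|b_i|^{p/2}(\kappa t)^{p/2-1})$, so by (G2) it contributes $O((\kappa t)^{p/2})$. The second part contributes $O(\kappa^{p/2}t^{p-1})$, by Lemma B.3(i) after rescaling $x$ by $t$. Both are $O(\sqrt{D/n}\,t^{p-1})$.

*The term of degree $q$.* Let $M=\sum_{i\in I}(Pg)_ic_q(b_i)a_i^{\otimes q}$, which is one block of $\Phi_q^\top Pg$. This term contributes at most $t^q\mu$, where
$$\mu=\mathbb E\sup_{\|x\|_2\le1}|\langle M,x^{\otimes q}\rangle|.$$
It remains to show $\mu\lesssim\eta_q$.

On $I$ we have $|b_i|^p\le\min\{1,4m/n\}$. Hence
$$\mu\le\mathbb E\|M\|_2\lesssim\kappa^q\Big(\sum_{i\in I}|b_i|^{2p-2q}\Big)^{1/2}\lesssim\kappa^q\min\Big\{1,\frac mn\Big\}^{\frac12-\frac qp}\lesssim\min\Big\{\kappa,\ \zeta^q\sqrt{\frac mn}\Big\}.$$

Next, since $2(p-q)\ge p$, every row of $\Phi_q$ has Euclidean norm at most a constant times
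$$\kappa^q\Big(\sum_j|\bar B_{ij}|^{2(p-q)}\Big)^{1/2}\le\kappa^q(4m/n)^{1-q/p}\lesssim\zeta^qm/n.$$
With $\ell=\lfloor c_0n/(2p)\rfloor$, the definition of $H$ gives
$$\|\Phi_q^\top P\|_{\rm op}\le\|\Phi_q\|_F/\sqrt{\ell+1}\lesssim\zeta^qm/n.$$
The map $x\mapsto x^{\otimes q}$ is $q$-Lipschitz on the unit ball. So the increments of $\langle M,x^{\otimes q}\rangle$ are at most $O(\zeta^qm/n)\|x-x'\|_2$, and (G2) gives $\mu\lesssim\zeta^q\sqrt d\,m/n$.

Finally, if $n\ge(2p/c_0)md^q$, then $\ell\ge\operatorname{rank}\Phi_q$, and so $M=0$. ∎

## C Proofs of the lower bounds

We write $w_i=|S_{ii}|^p$ for the weights of a coreset.

### C.1 The bound $\Omega(\Gamma)$

For $q=k=1$, the following is the instance of [WY24], with random directions in place of a code. For larger $q$, we use a mixed difference of order $q$ that sees only deleted rows.

**Lemma C.1.** Let $1\le q<p/2$ be an integer, $r=\lfloor d/q\rfloor\ge1$, and $m\ge d^{p/2}$. Let $k=k_1k_2$ for positive integers $k_1\le r^{q-1}$ and $k_2\le r$. There is a constant $c>0$, depending only on $p$, such that if $\varepsilon\le c\,\zeta^q\sqrt{k_2}/k$, then some instance requires more than $mk/4$ rows.

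*Proof.* *The instance.* View $(\mathbb R^r)^q$ as a subspace of $\mathbb R^d$, and choose $\mathcal A\subseteq[r]^{q-1}$ of size $k_1$. For $\alpha\in\mathcal A$ and $l\in[k_2]$, put
$$v_{\alpha,l}=(e_{\alpha_1},\dots,e_{\alpha_{q-1}},e_l).$$
Take independent uniformly random orthogonal matrices $U_1,\dots,U_m$. There are $n=mk$ rows, indexed by triples $(j,\alpha,l)$; we call $j$ the group of the row. This row of $A$ is $U_jv_{\alpha,l}$, and this row of $B$ is $e_j$. Thus $\|B\|_{p,p}^p=n$.

An $m\times d$ Gaussian matrix $G$ satisfies $\mathbb E\|G\|_{2\to p}\lesssim\sqrt d+m^{1/p}$ by Chevet's inequality [LT91]. Use (G1) to pass to $p$th moments, and Jensen's inequality to average out the row lengths. For independent uniform unit vectors $\xi_j$, this gives
$$\mathbb E\sup_{\|x\|_2\le1}\sum_{j\le m}|\langle\xi_j,x\rangle|^p\lesssim1+m/d^{p/2}\le2\zeta^{-p}.$$
Summing over the $k$ pairs $(\alpha,l)$, we can fix the $U_j$ so that
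$$\|Ax\|_p^p\lesssim k\zeta^{-p}\|x\|_2^p\qquad\text{for all }x.\tag{6}$$

*The queries.* Suppose a strong $\varepsilon$-coreset has at most $n/4$ rows. Then at least $m/2$ groups lose at least half of their rows. In each such group $j$, choose $\alpha$ for which $Z=\{l:w_{j,\alpha,l}=0\}$ has at least $k_2/2$ elements.

For $h<q$, let $y^h$ be the vector $e_{\alpha_h}$ placed in block $h$. Let $y^q$ be $\mathbf 1_Z/\sqrt{|Z|}$ placed in block $q$. Put $\delta=\zeta/(4q)\le1/(4q)$. For $\nu\in\{0,1\}^q$, let column $j$ of $X_\nu$ be $\delta U_j\sum_h\nu_hy^h$. The columns of the remaining groups are zero. By (6), $\|AX_\nu\|_{p,p}^p\lesssim n$.

Apply the coreset guarantee at $X_\nu$, at $0$, and at $tX_\nu$ with $t\to\infty$. By (1),
$$\Big|\sum_i(w_i-1)\sum_j\psi\big((AX_\nu)_{ij},B_{ij}\big)\Big|\lesssim\varepsilon n.\tag{7}$$
Since $\psi(u,0)=0$, a row of group $j$ contributes only through column $j$. The relevant function is $f(u)=\psi(u,1)=(1-u)^p-u^p-1$ on $[0,1/4]$. On this interval $(-1)^qf^{(q)}\gtrsim1$.

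*The mixed difference.* Multiply the sum in (7) by $(-1)^{q-|\nu|}$ and add over $\nu$. A row $i$ of a selected group, with $a_i=U_jv$, contributes
$$(w_i-1)\int_{\prod_h[0,\,\delta\langle v,y^h\rangle]}f^{(q)}(u_1+\dots+u_q)\,du.$$
The box has volume zero unless $v=v_{\alpha,l}$ for the chosen $\alpha$ and some $l\in Z$. In that case $w_i=0$ and the volume is $\delta^q/\sqrt{|Z|}$.

All nonzero contributions have the same sign, so their total has magnitude $\Omega(m\zeta^q\sqrt{k_2})$. By (7) it is $O(\varepsilon mk)$. This is a contradiction when $c$ is small enough. ∎

*Proof of Theorem 4.1.* Choose $q$ with $\Gamma=\Gamma_q$, and let
$$k^*=\min\{\zeta^{2q}/\varepsilon^2,\ \zeta^q\sqrt d/\varepsilon,\ d^q\}.$$
Then $\Gamma=\min\{d^{p/2}/\varepsilon^p,\,mk^*\}$. Fix a small constant $c_1\le(2q)^{-q}$.

Suppose first that $c_1k^*\ge1$. Then $d\ge2q$, so $r\ge d/(2q)$ and $c_1k^*\le r^q$. Take $k_2=\min\{r,\lfloor c_1k^*\rfloor\}$ and $k_1=\lfloor c_1k^*/k_2\rfloor$. These satisfy $k_1\le r^{q-1}$, $c_1k^*/2\le k\le c_1k^*$ and $k_2=\min\{k,r\}$. Consequently
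$$\frac{\zeta^q\sqrt{k_2}}k=\min\Big\{\frac{\zeta^q}{\sqrt k},\ \frac{\zeta^q\sqrt r}k\Big\}\gtrsim\frac\varepsilon{\sqrt{c_1}}.$$
For small enough $c_1$, Lemma C.1 applies and gives the bound $\Omega(mk^*)$.

Otherwise $\Gamma\lesssim\min\{m,d^{p/2}/\varepsilon^p\}$. Put $m'=\min\{m,\lfloor(c/\varepsilon)^pd^{p/2}\rfloor\}$, which is at least $d^{p/2}$ when $\varepsilon\le c/2$. Lemma C.1 applies with $q=k=1$ and $m'$ responses, and gives $\Omega(m')=\Omega(\Gamma)$. Padding $B$ with zero columns completes the instance. ∎

### C.2 The bound $\Omega(d/\varepsilon^2)$

*Proof of Theorem 4.2.* Let $k=\lfloor1/(16\varepsilon^2)\rfloor$, so that $m\ge400k$. Take a random sign matrix $\Xi\in\{\pm1\}^{k\times m}$. For each unit vector $z$, Khintchine's inequality gives $\mathbb E\|\Xi^\top z\|_1\ge m/\sqrt2$. By symmetrization and contraction, the largest deviation from this mean over unit vectors $z$ has expectation at most $4\sqrt{km}\le m/5$. We can therefore fix $\Xi$ so that $\|\Xi^\top z\|_1\ge\frac m2\|z\|_2$ for all $z$.

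Index the rows by $(l,i)\in[d]\times[k]$. Let row $(l,i)$ of $A$ be $e_l$, and let that of $B$ be row $i$ of $\Xi$. For a sign matrix $X$, this row has loss $2^{p-1}\sum_j(1-X_{lj}\Xi_{ij})$.

Put $z_l=(w_{l,i}-1)_{i\in[k]}$. Subtract the coreset guarantees at $X$ and $-X$, and maximize over sign matrices $X$. This gives
$$\sum_l\|\Xi^\top z_l\|_1\le\varepsilon dkm.$$
If $n_l$ rows of block $l$ are deleted, then $\|z_l\|_2\ge\sqrt{n_l}\ge n_l/\sqrt k$. Hence $\sum_ln_l\le2\varepsilon\sqrt k\cdot dk\le dk/2$, and at least $dk/2=\Omega(d/\varepsilon^2)$ rows remain. ∎
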